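\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\WF}{\operatorname{WF}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title[Controllability without geometric control]{Nonlinear Schr\"odinger equations on compact manifolds: Global controllability of smooth states without geometric control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35Q55; 93B05; 35R11; 35S30}
\keywords{Global controllability, fractional Schr\"odinger equation, trapped geodesics, resonant interactions, random waves}

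\begin{abstract}
We consider the Schr\"odinger equation of order $\sigma>1$ on a closed connected manifold of dimension $d\ge2$, with a gauge invariant polynomial nonlinearity of any sign and of degree at least three, and with a control supported in an open set $\omega$. We prove that every smooth state can be driven exactly to every other one, in any positive time. If $\sigma$ is not an even integer, $\omega$ may be any nonempty open set. If $\sigma$ is an even integer, we assume that every point lies on an embedded geodesic arc with both ends in $\omega$, which is true for every nonempty open subset of a homogeneous manifold. In particular, the cubic Schr\"odinger equation on a round sphere is globally controllable between smooth states from an arbitrarily small cap, although the linear equation is not.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Presentation of the model}
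Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$, and let $\Lambda=\sqrt{-\Delta}$. We study the equation
\begin{equation}\label{eq}
\begin{cases}
i\partial_tu+\Lambda^\sigma u+P'(|u|^2)u=f,&\text{on }(0,T)\times M,\\
u(0)=u_0.
\end{cases}
\end{equation}
Throughout the paper $\sigma>1$, and $P$ is a real polynomial \emph{of degree at least two}. No sign or subcriticality condition is imposed. The orders $\sigma=2$ and $\sigma=4$ give the usual and the fourth-order nonlinear Schr\"odinger equations (NLS), and $\sigma=3/2$ is the order of dispersion of capillary waves.

\subsection{Setting of the problem}
Fix a nonempty open set $\omega\subset M$. A \emph{control} is a function $f\in C_c^\infty((0,T)\times\omega)$. It \emph{drives} $u_0$ to $u_1$ if \eqref{eq} has a smooth solution on $[0,T]$ with $u(T)=u_1$.

\smallskip
\noindent\textbf{Exact control problem:} For which $\omega$ and $T$ can every $u_0\in C^\infty(M)$ be driven to every $u_1\in C^\infty(M)$?
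\smallskip

For the linear equation, geodesics that avoid $\omega$ can be an obstruction. Let $M$ be the unit sphere, and suppose that $\overline\omega$ misses the great circle $x_1^2+x_2^2=1$. The eigenfunctions $e_n=(x_1+ix_2)^n$ have norms bounded below by a power of $n$, and they are $O(e^{-cn})$ on $\omega$. By Duhamel's formula, every state reached from $0$ satisfies $(u(T),e_n)=O(e^{-cn})$. Hence no nonzero multiple of the smooth function $\sum e^{-\sqrt n}e_n$ is reachable. We shall see that the nonlinearity removes this obstruction, for data of any size and in any time.

\subsection{State of the art}
The set $\omega$ satisfies the \emph{Geometric Control Condition} (GCC) if every geodesic meets it.

\subsubsection{Linear equations}
GCC implies exact controllability in any time, by Lebeau \cite{Le} for $\sigma=2$ and Maci\`a \cite{Ma} for $\sigma>1$. It is necessary on spheres \cite{Ma}, and on $\mathbb T^2$ for capillary waves \cite{Zhu}. For $\sigma=2$, every open set suffices on flat tori \cite{AM} and on negatively curved surfaces \cite{DJN}.

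\subsubsection{Nonlinear equations}
Dehman, G\'erard and Lebeau \cite{DGL} controlled large data for the defocusing NLS on surfaces, in a time depending on their size. They assumed GCC and a unique continuation property. Laurent \cite{La} treated some manifolds of dimension three, and Loyola \cite{Lo} removed the second assumption. Capistrano-Filho and Pampu \cite{CP}, whose article is our starting point, extended the theorem of \cite{DGL} to \eqref{eq} with $\sigma\ge2$ and $d<[\sigma]+1$. They ask whether higher dimensions can be reached, how GCC and controllability are related, and whether unique continuation has to be assumed \cite[Problems $\mathcal A$--$\mathcal C$]{CP}.

For large data in small time, Niu and Xiang \cite{NX} recently proved exact controllability of the cubic NLS on the circle, where GCC is automatic. Buffe, Duca and Parada \cite{BDP} proved approximate controllability on manifolds with finitely many controls acting on all of $M$.

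\subsection{Main results}
When $\sigma$ is an even integer, and only then, we use the following assumption.

\smallskip
\noindent$(\mathcal V)$\quad Every point of $M$ lies on an embedded geodesic arc whose two ends are in $\omega$.
\smallskip

It asks for one geodesic through each point, and it allows most geodesics to avoid $\omega$ forever. Our first result takes the place of the usual stabilization theorem.

\begin{teo}[Approximate controllability]\label{approx}
Assume that $\sigma\notin2\mathbb N$ or that $(\mathcal V)$ holds. For all $T,\delta>0$, $k\in\mathbb N$ and $u_0\in C^\infty(M)$, some control drives $u_0$, in a time at most $T$, to a state of $H^k$ norm at most $\delta$.
\end{teo}

The second one cannot be obtained by linearization, as the example above shows.

\begin{teo}[Local controllability]\label{local}
Let $\omega$ be any nonempty open set. There is an integer $k$ such that, for every $T>0$ and some $\delta>0$ depending on $T$, each $u_0\in C^\infty(M)$ with $\|u_0\|_{H^k}\le\delta$ can be driven to $0$ in time $T$.
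\end{teo}

Together they give the main theorem.

\begin{teo}[Global controllability]\label{global}
Let $\omega$ be a nonempty open set. If $\sigma$ is an even integer, assume $(\mathcal V)$. Then, for every $T>0$ and all $u_0,u_1\in C^\infty(M)$, there is a control $f\in C_c^\infty((0,T)\times\omega)$ which drives $u_0$ to $u_1$.
\end{teo}

\begin{cor}\label{homog}
Suppose that the isometries of $M$ act transitively, as on a round sphere, or that all geodesics are simple closed curves. Then the conclusion of Theorem \ref{global} holds for every $\sigma>1$ and every nonempty open set $\omega$.
\end{cor}

For smooth states and $\sigma\notin2\mathbb N$, this answers the control questions of \cite{CP}: one needs no upper bound on the dimension, no unique continuation hypothesis and no GCC. The corollary covers the focusing and defocusing cubic NLS on spheres of every dimension $d\ge2$. We make no claim in the energy space.

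\subsection{Heuristic and structure of the paper}
For Theorem \ref{local}, three waves which leave $\omega$ and return to it can collide and create a fourth wave on a trapped geodesic. Such collisions can be arranged over a dense open subset of $M$. A second generation of collisions then creates low frequencies at any point. Interacting waves are used as artificial sources in inverse problems \cite{KLU,LOSST}. We combine this idea with the power series method of Coron and Cr\'epeau \cite{CC} and with an iteration in the manner of Lebeau and Robbiano \cite{LR}.

For $\sigma\notin2\mathbb N$, Theorem \ref{approx} follows from the nonlocality of $\Lambda^\sigma$, by a Runge argument like that of \cite{GSU}. For even $\sigma$, we use a beam from $\omega$ to $\omega$ to multiply the solution by a phase, and phases to transport the solution into $\omega$. Transport by phases is due to Beauchard and Pozzoli \cite{BP}, and phases were produced by wave packets on the circle in \cite{NX}. On a manifold two further difficulties appear. Beams have caustics, which we avoid by taking them random. Moreover, the available phases have only one sign and cannot be localized along the beam, so the transport is not obviously reversible. We make it reversible by means of sparse systems of thin beams, chosen with a vector balancing theorem.

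Section \ref{s2} contains notation and geometric lemmas, and Section \ref{s3} studies the collisions. Theorem \ref{approx} is proved in Section \ref{s4}, and the other results in Section \ref{s5}. Section \ref{s6} lists open problems.

\section{Preliminaries}\label{s2}

\subsection{Cauchy problem}
After multiplying $u$ by $e^{-iP'(0)t}$, we may assume that the nonlinear term is
\[
N(u)=\sum_{l=m}^{\bar m}c_l|u|^{2l}u,\qquad m\ge1,\quad c_l\in\R,\quad c_mc_{\bar m}\ne0.
\]
For $k>d/2$ the space $H^k$ is an algebra, so \eqref{eq} is locally well posed in it and higher regularity persists. The set of $(u_0,f)\in H^k\times L^1(0,T;H^k)$ for which the solution exists on $[0,T]$ is open, and the solution depends continuously on them. We write $\|\cdot\|$ for the $L^2$ norm, and $\|u\|_{r,\lambda}=\|\max(1,\Lambda/\lambda)^ru\|$.

\subsection{Semiclassical notation}
We use the calculus of \cite{Zw}. In the time $\tau=h^{1-\sigma}t$, the left side of \eqref{eq}, multiplied by $h^{\sigma-1}$, becomes
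\[
\mathcal F(u)=Lu+h^{\sigma-1}N(u),\qquad L=i\partial_\tau+h^{\sigma-1}\Lambda^\sigma.
\]
Points of $\R\times M$ are denoted by $z=(\tau,x)$ and covectors by $\zeta=(E,\xi)$. Put $p=|\xi|_x^\sigma$ and $\ell=E-p$. A covector is \emph{characteristic} if $\ell=0$. A \emph{ray} is a characteristic integral curve of the Hamiltonian field of $\ell$; it is stationary if $\xi=0$. Its projection to $\R\times M$, called its \emph{track}, is the graph of a geodesic with velocity $-\partial_\xi p$. We set
\[
U(\tau)=e^{i\tau h^{\sigma-1}\Lambda^\sigma},\qquad
L_\pm^{-1}F=-i\int_{\mp\infty}^\tau U(\tau-s)F(s)\,ds,\qquad
\cI F=\int_\R U(-s)F(s)\,ds.
\]

A \emph{family} is a smooth function on $M$, or on $\R\times M$ with support in a fixed time interval, which depends on $h$, has $L^2$ norm $O(h^{-C})$ and is microlocalized in a compact set. It may depend on other parameters, and then all bounds and wavefront sets are understood uniformly in them. The sign $\equiv$ means equality up to $O(h^\infty)$ in $C^\infty$. We need three facts.
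\begin{itemize}
\item[(F1)] $\WF(u\bar vw)\subset\WF(u)-\WF(v)+\WF(w)$, fibre by fibre.
\item[(F2)] If $\WF(F)$ avoids $\{\xi=0\}$, then on bounded time intervals $\WF(L_+^{-1}F)$ lies in the union of $\WF(F)$ and the forward rays issued from it. The same holds for $L_-^{-1}$ with backward rays.
\item[(F3)] If $\WF(F)$ avoids $\{\zeta=0\}$, then $\WF(\cI F)$ consists of values at $\tau=0$ of rays that meet $\WF(F)$.
\end{itemize}
These are the product rule and the propagation of singularities. The symbol $p$ may be singular at $\xi=0$, but this is harmless in (F3), since $\cI\,\chi_1(hD_\tau)\chi_2((h\Lambda)^\sigma)=0$ whenever $\chi_1$ and $\chi_2$ have disjoint supports.

Some families will also depend on a small radius $r$, fixed before $h\to0$. Such a family is \emph{carried by} a set $K$ if $K$ has a compact subset, called a carrier, every neighbourhood of which contains the wavefront set for small $r$.

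\subsection{Resonant quartets}
A \emph{quartet} consists of four distinct characteristic covectors $\zeta_0,\dots,\zeta_3$ over one point, with $\zeta_0=\zeta_1-\zeta_2+\zeta_3$ and $\zeta_1,\zeta_2,\zeta_3\neq0$. The \emph{lattice} of a set of covectors over one point is the set of their integer combinations whose coefficients have sum $1$.

\begin{lemma}\label{lattice}
The lattice of two characteristic covectors, or of a quartet, contains no other characteristic covector. In a quartet, $\xi_1-\xi_0$ and $\xi_3-\xi_0$ are linearly independent.
\end{lemma}
\begin{proof}
Since $p$ is strictly convex, a line meets its graph at most twice. For the same reason $p(\xi_0)+p(\xi_2)\ne p(\xi_1)+p(\xi_3)$ for four distinct collinear points with $\xi_0+\xi_2=\xi_1+\xi_3$, which gives the independence. On the plane $\zeta_0+a(\zeta_1-\zeta_0)+b(\zeta_3-\zeta_0)$, the function $-\ell$ is therefore strictly convex, and it vanishes on $\{0,1\}^2$. Suppose that it has another integer zero $(a,b)$. By symmetry we may assume $a,b\ge1$. Then $(1,1)$ is a nontrivial convex combination of $(a,b)$, $(1,0)$ and $(0,1)$, a contradiction.
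\end{proof}

\begin{lemma}\label{web}
For each $x_*\in M$ there is a quartet with $\zeta_0=0$ over $z_*=(0,x_*)$ with the following property. Call \emph{primary} the rays through $\zeta_1,\zeta_2,\zeta_3$, restricted to $|\tau|\le1$, and let $z_\nu=(\tau_\nu,x_\nu)$, $1\le\nu\le6$, be the ends of their tracks. Over each $z_\nu$ there is a quartet whose $\zeta_0$ is the end of the primary ray, such that:
\begin{itemize}
\item[(i)] the \emph{secondary} rays $\gamma_{\nu1},\gamma_{\nu2},\gamma_{\nu3}$ through its other covectors pass over $\omega$ both before and after $\tau_\nu$;
\item[(ii)] its lattice avoids $\{\xi=0\}$;
\item[(iii)] two of the $21$ tracks meet only when they belong to a common quartet, and only at its base point.
\end{itemize}
\end{lemma}
\begin{proof}
Call $\xi\ne0$ \emph{good} if its geodesic meets $\omega$ at a positive and at a negative time. Good covectors form an open symmetric cone, whose projection $\Omega\subset M$ is dense. Indeed, the covectors over a given open set which reach $\omega$ in the future form a nonempty open set. By Poincar\'e's theorem it contains a backward recurrent covector, and such a covector is good.

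For fixed $\xi_0$, the quartets form a set $\mathcal R$ defined, in the space $\{\xi_1-\xi_2+\xi_3=\xi_0\}$, by
\[
D:=p(\xi_0)+p(\xi_2)-p(\xi_1)-p(\xi_3)=0.
\]
When one of $\xi_1,\xi_2,\xi_3$ is frozen, the gradient of $D$ is the difference of $\partial_\xi p$ at the other two, which is not zero. So $\mathcal R$ is a hypersurface on which each $\xi_j$ is a submersion.

For $\xi_0=0$, $\mathcal R$ is a cone. It is nonempty because $D$ changes sign as the angle between unit vectors $\xi_1,\xi_3$ goes from $0$ to $\pi$. Take a generic point of $\mathcal R$ with speeds below the injectivity radius. Then all $x_\nu$ lie in $\Omega$, and the primary tracks meet only at $z_*$.

Now let $\xi_0\ne0$ lie over $x_\nu$. Choose a good unit covector $\theta$, not parallel to $\xi_0$, with $\theta\cdot\xi_0\le0$. Put $\xi_1=t\theta$ and $\xi_3=-s\theta$, with $t$ large. Then $D>0$ for $s=0$, and $D<0$ for $s=|\xi_0|$ by the strict triangle inequality. An intermediate $s$ gives a quartet, and $\xi_2=(t-s)\theta-\xi_0$ is good. Thus (i) holds on a nonempty open subset of $\mathcal R$. We choose the six quartets one after another, and show that (ii) and (iii) exclude only null subsets of $\mathcal R$.

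Condition (ii) excludes countably many affine subspaces of codimension $d\ge2$. For (iii), fix a nonconstant geodesic $y(\tau)$. For all but countably many directions $v$, the geodesic $\exp_{x_\nu}(sv)$ is not a reparametrization of $y$. The solutions $(s,\tau)$ of $\exp_{x_\nu}(sv)=y(\tau)$ are then isolated, so only countably many speeds give a collision at a time $\tau\ne\tau_\nu$. Hence the covectors which collide with $y$ form a null set. Since each $\xi_j$ is a submersion, this takes care of the tracks already chosen.

By Fubini's theorem, the pairs $(\xi_i,\xi_j)$ which collide with each other again also form a null set, and this set is a cone. Use $(\xi_i,\xi_j)$ as coordinates, and let $\xi_l$ be the third covector. By Euler's identity, the radial derivative of $D$ on $\mathcal R$ is $\xi_0\cdot(\partial_\xi p(\xi_l)-\partial_\xi p(\xi_0))$. It vanishes only for $\xi_l$ in a null set. So $\mathcal R$ is almost everywhere transverse to the radial direction, and it meets a null cone in a null set.
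\end{proof}

\section{Interaction of high frequency waves}\label{s3}

\subsection{One collision}
We first show that two fixed waves, the pumps, convert a suitable third wave into a prescribed fourth one.

\begin{lemma}\label{vertex}
Consider a quartet over $z_0=(0,x_0)$, with rays $\gamma_0,\dots,\gamma_3$. In a neighbourhood $Y$ of $z_0$ there are real solutions $\phi_1,\phi_2$ of $\ell(z,d\phi)=0$, with $d\phi_j(z_0)=\zeta_j$, such that $\Phi=\phi_1-\phi_2$ has the following properties.
\begin{itemize}
\item[(a)] Over $Y\setminus\{z_0\}$, the covectors $\gamma_3+d\Phi$ and $\gamma_0-d\Phi$ are not characteristic.
\end{itemize}
Let $G=\beta e^{i\Phi/h}$, where $\beta\sim\sum h^j\beta_j$ in $C_c^\infty(Y)$ and $\beta_0(z_0)\ne0$. Put $\cT g=\cI(GUg)$, and let $O_3$ be a neighbourhood of $(x_0,\xi_3)$.
\begin{itemize}
\item[(b)] There is a neighbourhood $O_0$ of $(x_0,\xi_0)$ such that every family $\varphi$ with $\WF(\varphi)\subset O_0\setminus\{\xi=0\}$ satisfies $\varphi\equiv\cT g$ for a family $g$ with $\WF(g)\subset O_3$.
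\item[(c)] If $\xi_0=0$, there are a neighbourhood $O$ of $x_0$ and $\eta>0$ such that, for $\chi\in C_c^\infty(O)$ and $\varphi=1_{\Lambda\le h^{-\eta}}\varphi$ with $\|\varphi\|\le1$, some family $g$ with $\WF(g)\subset O_3$ satisfies $\|\cT g-\chi\varphi\|=O(h^\eta)$.
\end{itemize}
\end{lemma}
\begin{proof}
In a chart, let $S(z,\xi)$ solve $\ell(z,d_zS)=0$ with $S|_{\tau=0}=x\cdot\xi$. It is smooth for $\xi\ne0$. Since $S(\tau,x,t\xi)=tS(t^{\sigma-1}\tau,x,\xi)$, the matrices $S_{zz}$ and $S_{z\xi}$ are continuous up to $\xi=0$. The function
\[
\Psi(z,\xi,\xi')=\Phi(z)+S(z,\xi')-S(z,\xi)
\]
is critical in $z$ at $(z_0,\xi_0,\xi_3)$. Let $H$ be its Hessian in $z$ there. The velocities $Z_j=(1,-\partial_\xi p(\xi_j))$ are pairwise independent, and $\Pi_j=S_{z\xi}(z_0,\xi_j)$ is injective with range $Z_j^\perp$. The Hessians $A_j$ of $\phi_j|_{\tau=0}$ at $x_0$ can be chosen freely, and the eikonal equation gives
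\[
H=\Pi_1A_1\Pi_1^T-\Pi_2A_2\Pi_2^T+\text{a fixed matrix}.
\]
We choose them so that
\begin{equation}\label{nondeg}
\det H\ne0,\qquad Z_0\cdot HZ_3\ne0,\qquad Z_3\cdot HZ_3\ne0.
\end{equation}
This is possible because each quantity is a nonzero polynomial in $(A_1,A_2)$. For the first, take $A_1=-A_2$ a large multiple of the identity. For the others, use $\Pi_1^TZ_0\ne0$ and $\Pi_1^TZ_3\ne0$.

The $C^1$ functions $\ell(\gamma_3+d\Phi)$ and $\ell(\gamma_0-d\Phi)$ of $\tau$ have derivatives $\pm Z_0\cdot HZ_3$ at $0$. This proves (a) for small $Y$.

It also shows that, on each ray $\gamma$ near $\gamma_3$, the covector $\gamma+d\Phi$ is characteristic at exactly one point over $Y$, and so determines a ray near $\gamma_0$. The same construction with $-d\Phi$ is its inverse. We obtain a homeomorphism $\kappa$ from a neighbourhood of $(x_0,\xi_3)$ onto one of $(x_0,\xi_0)$. By (F3), $\WF(\cT g)\subset\kappa(\WF(g))$ if the latter set avoids $\{\xi=0\}$.

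Near a point of the graph of $\kappa$ with $\xi\neq0$, use the parametrix with phase $S$ for both propagators in $\cT$. After Fourier transformation, the kernel of $\cT$ is $h^{-d}\int e^{i\Psi/h}B\,dz$, with $B$ elliptic at the critical point. Stationary phase turns it into $h^{(1-d)/2}e^{i\psi(\xi,\xi')/h}B'$, with $B'$ elliptic and $\psi_{\xi\xi'}$ close to $\Pi_0^TH^{-1}\Pi_3$. This matrix is invertible. Indeed, a vector $y$ in its kernel satisfies $\Pi_3y=cHZ_0$, and the scalar product with $Z_3$ gives $c=0$. Thus $h^{-1/2}\cT$ is microlocally an elliptic Fourier integral operator associated with the canonical map $\kappa$, and it has a microlocal inverse. A partition of unity on $\WF(\varphi)$ proves (b).

Let $\xi_0=0$. By \eqref{nondeg}, $\Sigma=\{\ell(z,-d\Phi)=0\}$ is a hypersurface transverse to $Z_0=\partial_\tau$ and to $Z_3$. Let $\phi_3$ solve the eikonal equation with $\phi_3=-\Phi$ and $d\phi_3=-d\Phi$ on $\Sigma$, and put $\Theta=\Phi+\phi_3$. As $\ell(z,-d\Phi)=O(|d\Theta|)$ vanishes simply on $\Sigma$, the function $\Theta$ vanishes exactly to second order there. A change of variable $\tau=t(s,x)$ gives $\Theta=\pm s^2$.

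Take $g=h^{-1/2}ae^{i\phi_3/h}|_{\tau=0}$, where $a$ solves the first transport equation. We choose its data on $\Sigma$ so that $b=\beta_0a|\partial_st|$ satisfies $\sqrt\pi e^{\pm i\pi/4}b(0,x)=\chi\varphi$. For $O$ small and $\eta<1/2$, $\WF(g)\subset O_3$. In what follows, the constants involve one fixed norm $\|\varphi\|_{C^r}$. Up to $O(h^{1/2})$ in $L^2$, $GUg$ equals $F=h^{-1/2}\beta_0ae^{i\Theta/h}$. If $(e_j)$ is an orthonormal basis with $\Lambda e_j=\lambda_je_j$, then
\[
(\cI F,e_j)=h^{-1/2}\!\int e^{\pm is^2/h}q_j(s,h^{\sigma-1}\lambda_j^\sigma)\,ds,\qquad
q_j(s,\mu)=\int_Me^{-i\mu t(s,x)}b\,\bar e_j\,dx.
\]
For $0\le\mu\le\delta\lambda_j$ with $\delta$ small, integration by parts with $\Delta+\lambda_j^2$ shows that $q_j$ and its derivatives decay rapidly in $\lambda_j$. Hence, for $(h\lambda_j)^{\sigma-1}\le\delta$, stationary phase in $s$ and the mean value theorem in $\mu$ give
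\[
(\cI F-\chi\varphi,e_j)=O\big((h+h^{\sigma-1})(1+\lambda_j)^{-d}\big).
\]
The higher frequencies of $\chi\varphi$ are negligible. So are those of $\cI F$, by (F3): $\WF(F)$ lies in the graph of $d\Theta$, which is characteristic only where $d\Theta=0$, since $|\partial_\tau\Theta|\simeq|s|$ and $p(d_x\Theta)=O(|s|^\sigma)$. By Weyl's law, $\|\cT g-\chi\varphi\|\le Ch^{\min(1/2,\sigma-1)}\|\varphi\|_{C^r}$. This is $O(h^\eta)$ for small $\eta$.
\end{proof}

\subsection{Two generations of collisions}
Put $n_1=2m+2$ and $n_*=(2m+1)n_1+1$.

\begin{proposition}\label{formal}
For the quartet over $z_*$ given by Lemma \ref{web}, there are $G$ and $O_3$ as in Lemma \ref{vertex}, and $\tau_*>0$, with the following property. For each family $g$ with $\WF(g)\subset O_3$ there are $v=\sum_{n=1}^{n_*}\eps^nv_n$ and $f=\sum_{n=1}^{n_*}\eps^nf_n$ such that
\[
\mathcal F(v)\equiv f+\eps^{n_*}c_mh^{\sigma-1}GUg\pmod{\eps^{n_*+1}}.
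\]
Here $v_n,f_n$ are families supported in $|\tau|<\tau_*$, and the $f_n$ are supported over a fixed compact subset of $\omega$.
\end{proposition}
\begin{proof}
We construct $G$ for each small $r$. Given, for each $r$, a family $g$ with wavefront set within distance $r$ of $(x_*,\xi_3)$, we show that the conclusion holds for small $r$. This suffices, since otherwise a counterexample $g$ could be chosen for every $r$.

\step{Step 1. The pumps.}
Apply Lemma \ref{vertex} to each of the seven quartets. The pumps of radius $\varrho$ at a base point $(\tau_0,x_0)$ are
\[
V=V_1+V_2,\qquad V_j=\chi(\tau)U(\tau-\tau_0)\big(ae^{i\phi_j(\tau_0,\cdot)/h}\big),
\]
where $a$ is supported in $B(x_0,\varrho)$, $a(x_0)=1$, and $\chi=1$ near $\tau_0$. For small $\varrho$ they overlap only near the base point, where they are WKB solutions. The differential of $|v|^{2m}v$ at $V$ is
\begin{equation}\label{lin}
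w\mapsto(m+1)|V|^{2m}w+m|V|^{2m-2}V^2\bar w\equiv Gw+G'(w).
\end{equation}
Here $G$ is the part of $(m+1)|V|^{2m}$ which oscillates like $e^{i\Phi/h}$. It has the form required in Lemma \ref{vertex}, with $\beta_0=(m+1)\binom{2m}{m+1}$ at the base point. If $w$ is carried by $\gamma_3$, then $G'(w)$ has a carrier over the track of $\gamma_3$ which does not contain $\zeta_0$, because $\zeta_1,\zeta_2,\zeta_3$ are affinely independent.

At $z_*$ we take pumps $V_*$ of radius $r$, with a cutoff $\chi_*$ supported in $(-1,1)$. They define the function $G$ of the statement. At $z_\nu$ we take pumps $V_\nu$ of a fixed small radius $\varrho$. Their cutoff $\chi_\nu$ equals $1$ for $|\tau-\tau_\nu|\le\delta_0$ and is supported in $J_\nu=\{|\tau-\tau_\nu|\le2\delta_0\}$. The number $\delta_0$ is chosen first, so small that the secondary tracks stay in the corresponding set $Y$ during $J_\nu$, and pass over $\omega$ before and after $J_\nu$.

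\step{Step 2. A set closed under interactions.}
Let $\cK$ be the union of the following disjoint compact sets:
\begin{itemize}
\item the three primary rays;
\item the \emph{secondary pieces}, namely the rays $\gamma_{\nu3}(J_\nu)$ and, for $j=1,2$, the flow-out during $J_\nu$ of the graph of $d\phi_{j}$ over $\{\tau_\nu\}\times\overline B(x_\nu,\varrho)$.
\end{itemize}
The \emph{exits} are the parts of the secondary pieces with $|\tau-\tau_\nu|\ge\delta_0$. Let $\widehat\cK$ be obtained by replacing each fibre of $\cK$ by its lattice. By (F1), families carried by $\widehat\cK$ are stable under $(u,v,w)\mapsto u\bar vw$. With $q_*=(z_*,0)$, we claim that, for small $\varrho$,
\begin{equation}\label{closed}
\widehat\cK\cap\{\ell=0\}=\cK\cup\{q_*\},\qquad\widehat\cK\cap\{\xi=0\}=\{q_*\}.
\end{equation}
By Lemma \ref{web}(iii), a fibre of $\cK$ has at most one element, except over $z_*$ and very near the $z_\nu$. This applies in particular near the exits. Over $z_*$, use Lemma \ref{lattice}. Near $z_\nu$, the lattice is part of a small perturbation of the lattice of the quartet. Only finitely many of its points matter, since $p$ is superlinear. So it avoids $\{\xi=0\}$, and only the four points near the quartet can be characteristic. Lemma \ref{vertex}(a) excludes those which are not in $\cK$. This proves \eqref{closed}.

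\step{Step 3. Solving up to the exits.}
Start with
\[
v=\eps\sum_\nu V_\nu+\eps^{n_1}V_*+\eps^{n_1+1}\chi_*Ug.
\]
For $n=1,\dots,n_*$ in turn, we add terms carried by $\widehat\cK\setminus\{q_*\}$ so that the coefficients of order at most $n$ of
\[
\mathcal F(v)-\eps^{n_*}c_mh^{\sigma-1}GUg
\]
are carried by the exits. No added term of order at most $n_1+1$ will have a carrier meeting the fibre over $z_*$. Consequently, over $z_*$ and up to order $n_*$, $N(v)$ contains only $c_m\eps^{n_*-1}|V_*|^{2m}V_*$ and, at order $n_*$, $c_m$ times \eqref{lin} with $w=Ug$. It follows that the coefficient $R$ of order $n$ is always carried by $\widehat\cK\setminus\{q_*\}$.

Split $R$ by a microlocal partition of unity. By \eqref{closed}, we may assume that each part is noncharacteristic, or lies near one secondary piece, or lies near one primary ray. In the first case add $-\eps^nL_+^{-1}R$, cut off for large times. In the second, add $-\eps^n\chi_\nu L_+^{-1}R$, which leaves an error carried by the exits.

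The third case occurs only for $n\ge n_1$. Let $z_\nu$ be an end of the ray. For $n\le n_1+1$ the carrier of $R$ avoids the fibre over $z_*$; we then treat the two halves of the ray separately, each with its own end. By (F3) and Lemma \ref{vertex}(b) at $z_\nu$, there is $w=\chi_\nu U(\tau-\tau_\nu)g_\nu$, carried by $\gamma_{\nu3}(J_\nu)$, such that
\[
R'=R+c_mh^{\sigma-1}G_\nu w\quad\text{satisfies}\quad\cI R'\equiv0.
\]
Then $w'=-L_+^{-1}R'\equiv-L_-^{-1}R'$. By (F2) and Lemma \ref{vertex}(a), $w'$ is carried by the union of a carrier of $R'$ and the primary ray, or the half of it under consideration. Add $\eps^{n-2m}w+\eps^nw'$ to $v$, with $w'$ cut off for large times.

The term $Lw$ is carried by the exits. Since $n-2m\ge2$, the nonlinearity changes by $\eps^nc_m(G_\nu w+G_\nu'(w))+O(\eps^{n+1})$. Thus $R$ is replaced by a multiple of $G_\nu'(w)$. Its carrier meets no primary ray, so the first two cases apply to it. This completes the induction.

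\step{Step 4. From the exits to $\omega$.}
Let $\varrho$ tend to zero slowly with $r$. The remaining error is then carried by the outer parts $|\tau-\tau_\nu|\ge\delta_0$ of the secondary rays, which we stop at points over $\omega$. Their tracks are disjoint, and near each of them $v$ is carried by the ray alone. Proceed again by increasing order. Apply $-L_+^{-1}$ or $-L_-^{-1}$ to the error, so as to propagate away from $z_\nu$, and cut off in time while the ray is over $\omega$. What is left at this order is microlocalized over $\omega$, and we put it into $f$. The new nonlinear terms have higher order, and by (F1) they are carried by the same outer parts.
\end{proof}

\subsection{Creation of an arbitrary small state}
We return to the time $t$.

\begin{proposition}\label{kick}
There are $c\in(0,1]$ and $C>0$ with the following property. Let $\lambda$ be large, $0\le\eps\le1$, $\varphi=1_{\Lambda\le2\lambda}\varphi$ and $\|\varphi\|\le1$. There are $v,f,F\in C_c^\infty((0,\lambda^{-c})\times M)$, with $f$ supported over a fixed compact subset of $\omega$, such that $i\partial_tv+\Lambda^\sigma v+N(v)=f+F$ and, for all integers $r,l\ge0$,
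\begin{gather*}
\|\partial_t^lv\|_{r,\lambda}+\|\partial_t^lf\|_{r,\lambda}\le C_{r,l}\lambda^{C+\sigma l}\eps,\qquad
\|F\|_{r,\lambda}\le C_r\lambda^C\eps^{n_*}+O(\lambda^{-\infty}),\\
\Big\|\int e^{-it\Lambda^\sigma}F\,dt-\eps^{n_*}\varphi\Big\|_{r,\lambda}\le C_r(\lambda^{-c}+\lambda^C\eps)\eps^{n_*}+O(\lambda^{-\infty}).
\end{gather*}
\end{proposition}
\begin{proof}
By compactness there are finitely many points $x_*$, indexed by $j\ge1$, and a partition of unity $(\chi_j)$ such that $\operatorname{supp}\chi_j\subset O$ and $\operatorname{supp}\chi_j\times\{0\}\subset O_0$ for the corresponding sets of Lemma \ref{vertex}. Let $\tau_*$ be the largest of their times, and delay the $j$-th construction of Proposition \ref{formal} by $s_j=2j\tau_*$. The time supports are disjoint, so the constructions can be added. After rescaling the $g_j$, the image under $\cI$ of the error of order $n_*$ is $\sum_jU(-s_j)\cT_jg_j$.

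Rays with small $\xi$ are slow. So there is $\delta>0$ such that $\WF(U(s_j)\chi_j\varphi)\subset O_0\setminus\{\xi=0\}$ whenever $\varphi$ has its spectrum in $\delta/2\le h\Lambda\le\delta$. For such $\varphi$, Lemma \ref{vertex}(b) makes the sum $\equiv\varphi$. If instead $\varphi$ has its spectrum in $\Lambda\le h^{-\eta}$, with $\eta$ small, then $U(-s_j)\chi_j\varphi=\chi_j\varphi+O(h^\eta)$, and Lemma \ref{vertex}(c) makes the sum $\varphi+O(h^\eta)$. In both cases we regard $\varphi$ as a parameter in the unit ball, so all bounds are uniform.

Split the given $\varphi$ into a part with $\Lambda\le\lambda^\eta$, for which we take $h=1/\lambda$, and $O(\log\lambda)$ dyadic parts, each with its own $h$. Treat them in consecutive time intervals, replacing a part by its image under $e^{it_0\Lambda^\sigma}$ if its interval starts at $t_0$. The total time is $O(\lambda^{-\eta(\sigma-1)})$, and all the parameters satisfy $\lambda^{-1}\lesssim h\lesssim\lambda^{-\eta}$. Only finitely many families occur, including the coefficients of order greater than $n_*$. Their bounds give the stated estimates.
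\end{proof}

\section{Approximate controllability for large data}\label{s4}
In this section we prove Theorem \ref{approx}. We may assume that $k>d/2$.

\subsection{Orders which are not even integers}
The next lemma is known; the argument is that of \cite{FGKU}.

\begin{lemma}\label{anti}
If $\sigma\notin2\mathbb N$, $u\in\mathcal D'(M)$ and $u=\Lambda^\sigma u=0$ in $\omega$, then $u=0$.
\end{lemma}
\begin{proof}
For $\varphi\in C_c^\infty(\omega)$, put $q(t)=\langle u,e^{t\Delta}\Delta\varphi\rangle$. The heat kernel bounds and the spectral gap give $q(t)=O(e^{-ct-c/t})$. For $s=\sigma/2+j$, $j=0,1,\dots$,
\[
\int_0^\infty q(t)t^{-s-1}dt=\Gamma(-s)\langle\Lambda^\sigma u,(-\Delta)^j\Delta\varphi\rangle=0.
\]
So the exponentially decaying function $t^{\sigma/2-1}q(1/t)$ has zero moments, and $q=0$. Hence the projection of $u$ on each nonconstant eigenspace vanishes in $\omega$, and thus everywhere by elliptic unique continuation. Therefore $u$ is constant, and $u=0$.
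\end{proof}

By duality, the functions $\psi-\Lambda^\sigma\phi$ with $\phi,\psi\in C_c^\infty(\omega)$ are dense in $H^k$. Take any smooth path from $u_0$ to $0$, and let $R$ be the left side of \eqref{eq} on it. Choose $\phi,\psi\in C_c^\infty((0,T)\times\omega)$ with $\psi-\Lambda^\sigma\phi$ close to $R$ in $L^1(0,T;H^k)$. By continuous dependence, the solution $y$ with datum $u_0$ and source $\psi-\Lambda^\sigma\phi$ exists on $[0,T]$, and $\|y(T)\|_{H^k}\le\delta$. Then $u=y+\phi$ has the same initial and final values, and it solves \eqref{eq} with the control
\[
f=\psi+i\partial_t\phi+N(y+\phi)-N(y).
\]
This proves Theorem \ref{approx} for $\sigma\notin2\mathbb N$. In the rest of the section $\sigma$ is an even integer, so that $\Lambda^\sigma$ is a differential operator.

\subsection{Phases produced by random beams}
For smooth states, write $u\leadsto u'$ if $u$ can be driven arbitrarily close to $u'$ in $H^k$, in an arbitrarily short time. A short impulse shows that $u\leadsto(1-\chi)u$ for $\chi\in C_c^\infty(\omega)$. Call a real function $\theta\in C^\infty(M)$ \emph{admissible} if $u\leadsto e^{i\mu\theta}u$ for all smooth $u$ and all $\mu>0$.

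Consider an embedded geodesic arc with ends in $\omega$, and an interior point $x_0$. Near its lift $\Gamma\subset S^*M$ we use flow-box coordinates $(s,\gamma)$. Here $s$ is arclength, and $\gamma\in\R^{2d-2}$ labels the geodesics, with $\gamma=0$ on $\Gamma$.

\begin{proposition}\label{phase}
There is a cutoff $\chi_0(s)\ge0$, positive at $x_0$, such that for every real $b\in C_c^\infty(\R^{2d-2})$ supported in a fixed small neighbourhood of $0$, the function
\begin{equation}\label{rho}
\theta=c_{\bar m}\rho^{\bar m},\qquad\rho(x)=\int_{S_x^*M}\chi_0(s)\,b(\gamma)^2\,d\xi,
\end{equation}
is admissible.
\end{proposition}
\begin{proof}
Let $Z$ be a standard complex Gaussian variable, let $a\in C_c^\infty(0,T)$ be real, and put $\bar N(y)=\E N(y+a\sqrt\rho\,Z)$. This is a polynomial in $y$, $\bar y$ and $a^2\rho$, whose leading term in $a$ is $(\bar m+1)!\,a^{2\bar m}\theta y$. Consider
\begin{equation}\label{av}
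i\partial_ty+\Lambda^\sigma y+\bar N(y)=0.
\end{equation}
Take $a=T^{-1/(2\bar m)}a_0(t/T)$, with $(\bar m+1)!\int a_0^{2\bar m}=\mu$, and let $T\to0$. By Duhamel's formula in the time $t/T$, the solution exists on $[0,T]$, and $y(T)\to e^{i\mu\theta}y(0)$ in $H^k$. It is therefore enough to fix $T$, $a$ and a smooth solution $y$ of \eqref{av}, and to drive $y(0)$ arbitrarily close to $y(T)$ in time $T$.

\step{Step 1. The beam.}
Let $W(s)=e^{-is(\Lambda-1/h)}$. Let $B$ be a semiclassical operator with symbol $\beta_1(s)b(\gamma)\beta_2(|\xi|)$, where $\beta_1$ is a bump near the initial end of the arc and $\beta_2$ is a bump with $\beta_2(1)=1$. Put
\[
Q=h^{(d-1)/2}\int\chi(s)W(s)B\,ds.
\]
The cutoff $\chi$ equals $1$ except when the transported support of $B$ is near one of the ends, over $\omega$. Integrating by parts, we see that $(\Lambda^\sigma-h^{-\sigma})Q$ is microlocalized over $\omega$.

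By Egorov's theorem, $QQ^*=h^{d-1}\int W(s)A_s\,ds$, where the $A_s$ are pseudodifferential. On $S^*M$, $A_0$ has symbol $(\chi^2*\beta_1^2)(s)\,b(\gamma)^2$. Since the arc is embedded, only small $s$ contribute to the kernel on the diagonal. The short time parametrix and stationary phase in $(s,|\xi|)$, as in the local Weyl law, give
\[
QQ^*(x,x)=\rho(x)+O(h),\qquad\text{with }\chi_0=(2\pi)^{1-d}\chi^2*\beta_1^2.
\]
In the same way, the corresponding kernel for $(h\nabla)^lQ$ is bounded on the diagonal.

Let $v_l$, $l\in\mathbb Z$, be independent copies of $\sum_{h\lambda_j\le2}Z_jQe_j$, with independent standard complex Gaussians $Z_j$. Choose $\psi\in C_c^\infty(-1,1)$ with $\sum_l\psi(\cdot-l)^2=1$, and set
\[
v(t)=\sum_l\psi(t/t_h-l)v_l,\qquad t_h=|\log h|^{-2\bar m-2}.
\]
Then $v(t,x)$ is a complex Gaussian of variance $\rho(x)+O(h)$, and $v(t)$ is independent of the restriction of $v$ to times before $t-2t_h$.

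We write $\|F\|\prec h^\alpha$ if $\sup_t\|\partial_t^lF\|$ is $O(h^{\alpha-\eta})$ in $L^q$ of the probability space, for all $l$, $q<\infty$ and $\eta>0$. Up to Step 3, all random functions are polynomials in the Gaussian variables, with frequencies $O(1/h)$ up to negligible terms. Let $\mathrm DF$ be the differential in these variables. Then
\begin{equation}\label{conc}
\|\mathrm DF\|_{\ell^2\to H^1}\prec h^{(d-1)/2}\quad\Longrightarrow\quad\|F-\E F\|_{L^\infty}\prec h^{1/2}.
\end{equation}
Indeed, Bernstein's inequality gives $\|\mathrm DF\|_{\ell^2\to L^\infty}\prec h^{1/2}$. The Gaussian Poincar\'e inequality in $L^q$ then bounds $F-\E F$ at each point. Taking the supremum over a net with $h^{-C}$ points costs only $h^{-C/q}$. Note also that $\|v\|_{L^\infty}\prec1$ and $\|\mathrm Dv\|_{\ell^2\to L^2}\prec h^{(d-1)/2}$.

\step{Step 2. Linear inverses.}
We look for an approximate solution of the form
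\[
\mathbf u=y+av\,e^{i\vartheta}+\sum_nw_ne^{in\vartheta},\qquad\vartheta=t/h^\sigma,
\]
treating $\vartheta$ as an independent variable. A subscript $n$ denotes a Fourier coefficient in $\vartheta$. As the supports of $b$ and $\beta_2$ shrink, the $n$-th coefficient will be carried by the dilate $n\Gamma$ for $n\ne0$, and by the zero section for $n=0$. Products preserve this property because the arc is embedded.

For $n\ne0,1$, the operator $\Lambda^\sigma-nh^{-\sigma}$ is elliptic on $n\Gamma$. It has there a parametrix $R_n$ of norm $O(h^\sigma)$. For $n=1$, cut a source carried by $\Gamma$ into short pieces, and leave those near the ends to the control. To each other piece apply $i\int_0^\infty\tilde\chi(s)W(s)\,ds$, where $\tilde\chi$ falls from $1$ to $0$ when the piece has arrived over $\omega$ at the far end. Then apply $(\Lambda-1/h)/(\Lambda^\sigma-h^{-\sigma})$. This defines a right inverse $R_1$, modulo terms supported in $\omega$ and negligible terms. It has norm $O(h^{\sigma-1})$ and preserves the carrier $\Gamma$. Thus, for $n\ne0$,
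\begin{equation}\label{Rn}
\|R_n\|_{L^2\to L^2}=O(h),\qquad\|R_n\|_{L^2\to H^1}=O(1).
\end{equation}

For $F$ vanishing near $t=0$, let $R_0F$ be the solution of $(i\partial_t+\Lambda^\sigma+\bar N'(y))w=F$, $w(0)=0$. Energy estimates control all time derivatives of $w$ in $H^s$ by those of $F$. Read the equation as an elliptic equation in $x$, and bootstrap. It follows that, with a loss of finitely many time derivatives, $R_0$ maps $H^s$ to $H^{s+2}$ and $L^\infty$ to $L^\infty$, and that it creates no wavefront set outside the zero section.

\step{Step 3. Iteration.}
Start from $w^0=0$, and define $w_n^{j+1}=-R_nF_n^j$, where
\[
F_n^j=N(\mathbf u^j)_n+i\partial_t\mathbf u_n^j\quad(n\neq0),\qquad
F_0^j=N(\mathbf u^j)_0-\bar N(y)-\bar N'(y)w_0^j.
\]
Up to a control and a negligible term, $\mathbf u^j$ solves the equation with error $F^j-F^{j-1}$. We stop at $j=2K+3$, where $K=k+d$. The required smallness of $\operatorname{supp}b$ is therefore independent of $a$ and $y$. We claim that
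\begin{equation}\label{ind}
\|\mathrm Dw^j\|_{\ell^2\to H^1}\prec h^{(d-1)/2},\qquad\|w^j\|_{L^\infty}\prec h^{1/2}.
\end{equation}
Assume this for $j$. The chain rule gives $\|\mathrm DF^j\|_{\ell^2\to L^2}\prec h^{(d-1)/2}$, so the first bound holds for $j+1$ by Step 2. By \eqref{conc}, it remains to estimate $\E w^{j+1}$. Multiplying all Gaussians by $e^{i\alpha}$ multiplies $w_n^{j+1}$ by $e^{in\alpha}$, so the mean vanishes for $n\ne0$. For $n=0$, we have $\E N(\mathbf u^0)_0=\bar N(y)+O(h)$, whence $\|\E F_0^j\|_{L^\infty}\prec h^{1/2}$. This proves \eqref{ind}.

Next let $V=N'(\mathbf u^0)_0-\bar N'(y)$, so that $\E V=O(h)$. Applying \eqref{conc} to $(1-\Delta)^{-1}V$ and to its gradient gives $\|(1-\Delta)^{-1}V\|_{W^{1,\infty}}\prec h^{1/2}$. An integration by parts then shows that multiplication by $V$ has norm $\prec h^{1/2}$ from $H^1$ to $H^{-1}$. With $\delta^j=w^j-w^{j-1}$, we get from \eqref{ind}
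\[
F_0^j-F_0^{j-1}=V\delta_0^j+\big(N'(\mathbf u^0)(\delta^j-\delta_0^j)\big)_0+(V^j\delta^j)_0,\qquad\|V^j\|_{L^\infty}\prec h^{1/2}.
\]
Together with \eqref{Rn}, this gives by induction
\[
\|\delta_0^j\|_{H^1}+h^{-1/2}\sum_{n\ne0}\|\delta_n^j\|\prec h^{(j-1)/2}.
\]
Let $u_{\rm app}$ be the last iterate, with $\vartheta=t/h^\sigma$. With probability tending to one, its error is at most $h^K$ in the norm $\|\cdot\|_{k,1/h}$.

Clearly $u_{\rm app}(0)=y(0)$. Near $t=T$ we have $a=0$, so all modes $n\neq0$ vanish there. On this final interval, \eqref{ind} and elliptic regularity in the equation for $w_0^j$ give $\|w_0^j\|_{H^s}\prec h^{1/2}$ for every $s$, by induction on $j$. Hence $u_{\rm app}(T)\to y(T)$ in $H^k$, in probability.

\step{Step 4. Stability.}
Let $u_{\rm app}+e$ be the true solution with the same datum and control. In this step $\|\cdot\|_*=\|\cdot\|_{k,1/h}$ and $|e|_k=\sum_{l\le k}|(h\nabla)^le|$. Put $A=(1+|v|_k)^{2\bar m}$, so that $\E A(t,x)^2\le C$. Let $t_*\le T$ be the last time up to which the error is at most $h^K$ and
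\[
A\le|\log h|^{\bar m+1},\qquad\sum_n|w_n|_k\le1,\qquad\|e\|_*\le h^d.
\]
All these conditions except the last hold on $[0,T]$ with probability tending to one. For $t\le t_*$,
\[
\|N(u_{\rm app}+e)-N(u_{\rm app})\|_*\le C\big\|A|e|_k\big\|.
\]
Put $t'=\max(t-2t_h,0)$, and let $\tilde e$ be the free evolution of $e(t')$ up to time $t$. Since $t_h\sup A^2\le1$, Gronwall's lemma on $[t',t]$ gives
\[
\big\|A(t)|e(t)|_k\big\|\le\big\|A(t)|\tilde e|_k\big\|+C\|e(t')\|_*+Ch^K.
\]
The construction is causal in time, so $1_{t'\le t_*}\tilde e$ is independent of $A(t)$. By Duhamel's formula, the function $\mathcal E(t)=\E\sup_{s\le\min(t,t_*)}\|e(s)\|_*^2$ therefore satisfies $\mathcal E(t)\le C\int_0^t\mathcal E+Ch^{2K}$. Hence $\mathcal E(T)\le Ch^{2K}$. With probability at least $1/2$, we have $t_*=T$ and $\|e(T)\|_{H^k}\le Ch^d$. Choosing a realization and letting $h\to0$ ends the proof.
\end{proof}

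\subsection{Transport by admissible phases}
To an admissible $\theta$ we associate the \emph{admissible field} $X=-\partial_\xi p(x,d\theta)$. Its positive multiples are admissible. We call $\Psi(x)=\exp_xX(x)$ a \emph{step} if $x\mapsto\exp_x(\tau X(x))$ is a diffeomorphism for all $\tau\in[0,1]$.

\begin{proposition}\label{flush}
Assume $(\mathcal V)$, and let $\omega_0$ be a nonempty open set. There are steps $\Psi_1,\dots,\Psi_J$ such that, for every $x\in M$, one of the points $\Psi_j\circ\dots\circ\Psi_1(x)$ lies in $\omega_0$.
\end{proposition}

We use Banaszczyk's theorem \cite{Ba}: for finitely many vectors $V_i\in\R^D$ of Euclidean norm at most $1$, there are signs with $\|\sum\pm V_i\|_\infty\le C\sqrt{\log2D}$, where $C$ is universal. Given weights $p_i\in[0,1]$, apply it to remove their binary digits one at a time, as in \cite{LSV}. This yields $p_i'\in\{0,1\}$ such that
\begin{equation}\label{round}
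\Big\|\sum(p_i'-p_i)V_i\Big\|_\infty\le C\sqrt{\log2D}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{flush}]
Let $\mathfrak S$ be the uniform closure of the set of products of steps. It is a semigroup. By Euler's method, it contains the forward flow of every finite sum of admissible fields. We shall show that it contains a transitive group of diffeomorphisms.

\step{Step 1. Thin beams.}
Fix $x_0\in M$ and an arc as in $(\mathcal V)$, prolonged if necessary so that $x_0$ is interior. Let $v_0$ be its direction at $x_0$. Choose the first $d-1$ coordinates of $\gamma$ to be the point of $v_0^\perp$ at which the geodesic crosses the disc $\exp_{x_0}(v_0^\perp)$. Fix a radial $b\ne0$ and a vector $e\in v_0^\perp$. For small $w>0$ and small $\gamma$, let $\theta_\gamma$ be given by \eqref{rho} with the profile $w^{(1-d)/2}b((\cdot-\gamma)/w)$, and put
\[
X_\gamma=-\partial_\xi p(x,w\,d\theta_\gamma),\qquad X_\gamma'=X_{\gamma+w(e,0)}.
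\]
These admissible fields are supported in a tube of radius $O(w)$ around the geodesic $\gamma$.

Parametrize the geodesics passing near a point $x$ by a direction $v\in S_xM$ and an offset $wy$, with $y\in v^\perp$. Rescale the variable of integration in \eqref{rho} by $w$ around $v$. This shows that $(w\nabla)^lX_\gamma(x)$ is a smooth function of $(x,v,y,w)$ up to $w=0$, with compact support in $y$. At $w=0$ it is the $l$-th derivative at $-y$ of a vector field $X^0_{x,v}$ on $v^\perp$, which is odd because $b$ is even. For $X_\gamma'$ we obtain a translate of $X_{x,v}^0$.

Take a bump $\chi\ge0$ near $\gamma=0$, and write $\langle F\rangle=w^{1-d}\int\chi(\gamma)F_\gamma\,d\gamma$. Integrating in $(v,y)$, we find that, uniformly on $M$,
\begin{equation}\label{means}
\langle X+X'\rangle=O(w),\qquad\langle w[X,X']\rangle=Y+O(w),
\end{equation}
where $Y$ is a smooth vector field independent of $w$.

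When $\chi$ concentrates at $0$, a positive multiple of $Y(x_0)$ tends to
\[
\int_{v_0^\perp}[X^0,X^0(\cdot-e)]\,dy=2\Big(\int(\nabla X^0)^2dy\Big)e+O(|e|^2),\qquad X^0=X^0_{x_0,v_0}.
\]
The field $X^0$ is radial and nonzero. So the matrix in parentheses is scalar, and its trace $\int(\operatorname{div}X^0)^2$ is positive. Hence the span of the vectors $Y(x_0)$ contains $v_0^\perp$. Using also the nearby arcs through $x_0$, we conclude that they span $T_{x_0}M$.

\step{Step 2. A sparse system of beams.}
Fix one field $Y$, and put $n=w^{-3/2}$ and $\eta=1/100$. Let $F_\gamma$ stand for $X_\gamma+X_\gamma'$, for $w[X_\gamma,X_\gamma']$, or for a nonnegative cutoff at scale $w$ equal to $1$ on the supports of $X_\gamma$ and $X_\gamma'$. We claim that there is a finite list of geodesics $\gamma_i$ such that, in all three cases and uniformly on $M$,
\begin{equation}\label{sparse}
\sum_iF_{\gamma_i}=n\langle F\rangle+O(w^{-1/2-\eta}).
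\end{equation}
First replace $n\langle F\rangle$, up to $O(1)$, by a Riemann sum with $O(w^{-C})$ nodes and weights in $[0,1]$. To each node attach the vector of the values of $(w\nabla)^lF_\gamma$, $l\le l_0$, on a net of mesh $w^{1+\eta/d}$. It has $O(w^{-1-\eta})$ nonzero entries, all bounded, so its Euclidean norm is $O(w^{-(1+\eta)/2})$. Now \eqref{round} bounds the rounding error and its scaled derivatives on the net. Taylor's formula with $l_0$ large gives \eqref{sparse}.

In particular each point meets $O(n)$ of the tubes, and by \eqref{means},
\[
\bar X:=\sum_i(X_{\gamma_i}+X'_{\gamma_i})=O(w^{-1/2-\eta}).
\]

\step{Step 3. Both signs of $Y$.}
With independent random signs $s_i$, put $A=\sum s_iX_{\gamma_i}$ and $B=\sum s_iX_{\gamma_i}'$. The four fields $\bar X\pm A$ and $\bar X\pm B$ are sums of admissible fields. By Khintchine's inequality, $n^{-1/2}(w\nabla)^lA$ and $n^{-1/2}(w\nabla)^lB$ have bounded moments of every order at each point. By \eqref{means} and \eqref{sparse}, $\E[A,B]=w^{-5/2}(Y+o(1))$.

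Take $q=\lfloor w^{-1/8}\rfloor$ independent copies $(A_j,B_j)$. The moment bounds, and a union bound over a net of polynomial size, give a realization for which, uniformly on $M$,
\[
|\nabla^lA_j|+|\nabla^lB_j|\le w^{-3/4-l-\eta}\quad(l\le2),\qquad
\frac1q\sum_j[A_j,B_j]=w^{-5/2}(Y+o(1)).
\]
Follow the flows of $\bar X+A_j$, $\bar X+B_j$, $\bar X-A_j$ and $\bar X-B_j$, each for the time $t=w^{15/8}$. Since $t|\nabla A_j|$ and $t|\nabla B_j|$ tend to zero, omitting $\bar X$ changes the result by $O(t|\bar X|)=O(w^{11/8-\eta})$. In local coordinates, Taylor's formula then shows that the resulting map is
\[
x\mapsto x+t^2[A_j,B_j](x)+O(w^{11/8-3\eta}).
\]
Compose these $q$ maps. The total displacement is $O(w^{9/8-2\eta})$, so each $t^2[A_j,B_j]$ may be evaluated at the initial point, with an error $O(w^{11/8-4\eta})=o(w^{5/4})$. We obtain an element of $\mathfrak S$ of the form
\[
x\mapsto x+qw^{5/4}\big(Y(x)+o(1)\big),
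\]
uniformly in $x$. Its iterates converge to the forward flow of $Y$ as $w\to0$. Exchanging $A_j$ and $B_j$ gives the backward flow.

\step{Step 4. Conclusion.}
The flows of the fields $Y$ generate a group contained in $\mathfrak S$. Its orbits are open by Step 1, so it is transitive. By compactness it has elements $F_1,\dots,F_l$ such that the sets $F_j^{-1}(\omega_0)$ cover $M$, and this property persists under small uniform perturbations. It remains to approximate $F_1,F_2F_1^{-1},\dots,F_lF_{l-1}^{-1}$ by products of steps.
\end{proof}

\subsection{End of the proof of Theorem \ref{approx}}
Choose $\chi\in C_c^\infty(\omega)$ equal to $1$ on a nonempty open set $\omega_0$. Let $\theta_1,\dots,\theta_J$ be the admissible functions which define the steps of Proposition \ref{flush}. Fix a large number $\kappa$, and put $h_j=\kappa^{-j}h$. Starting from $u_0$, perform the following operations for $j=1,\dots,J$:
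\begin{itemize}
\item multiply by $e^{i\theta_j/h_j}$;
\item follow the uncontrolled equation for the time $h_j^{\sigma-1}$;
\item multiply by $1-\chi$.
\end{itemize}
We claim that, after round $j$, the state is $\equiv a_je^{iS_j/h_j}$, with $S_0=0$, $S_j$ real and smooth, and $a_j$ a classical symbol in $h$.

In round $j$ the eikonal equation has the initial phase $\theta_j+S_{j-1}/\kappa$. By induction, this tends to $\theta_j$ in $C^\infty$ as $\kappa\to\infty$. So for large $\kappa$ the solution $S$ is smooth for $0\le\tau\le1$, and its characteristic map $\Psi_j'$ at $\tau=1$ is close to $\Psi_j$. Since $N(ae^{iS/h_j})=N(a)e^{iS/h_j}$ and $\sigma-1$ is a positive integer, the WKB construction applies to all orders. The first transport equation is nonlinear only for $\sigma=2$, and then the nonlinearity merely rotates the phase of the amplitude. All terms of the amplitude have their supports transported by the characteristics. The semiclassical derivatives of the approximate solution are bounded, so Gronwall's lemma in $\|\cdot\|_{r,1/h_j}$ shows that the true solution differs from it by $O(h^\infty)$. This proves the claim, with
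\[
\operatorname{supp}a_j\subset\Psi_j'(\operatorname{supp}a_{j-1})\setminus\omega_0.
\]

For large $\kappa$ the maps $\Psi_j'$ also have the property of Proposition \ref{flush}, so $a_J=0$. Hence the final state is $O(h^\infty)$ in $H^k$, and the total time is $O(h^{\sigma-1})$. Fix $h$ small. Each multiplication can be approximated by a control in an arbitrarily short time. Choose these controls from the last to the first, using continuous dependence on the initial datum. This proves Theorem \ref{approx}.\qed

\section{Exact controllability}\label{s5}

\subsection{Small data}
\begin{proof}[Proof of Theorem \ref{local}]
Let $c,C$ be as in Proposition \ref{kick}, and fix an integer $k\ge n_*(2C+d+2)$. Put $\lambda_j=2^j\lambda_0$, $t_0=0$ and $t_{j+1}=t_j+\lambda_j^{-c}$. For large $\lambda_0$, $t_\infty=\lim t_j<T$. Write $a_j(r)=\|u(t_j)\|_{r,\lambda_j}$. Suppose that a smooth solution has been constructed up to $t_j$, with
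\begin{equation}\label{small}
\lambda_j^ka_j(k)\le1.
\end{equation}
Apply Proposition \ref{kick} on $(t_j,t_{j+1})$, with
\[
\lambda=\lambda_j,\qquad\eps^{n_*}=\|u(t_j)\|,\qquad\eps^{n_*}\varphi=i\,1_{\Lambda\le2\lambda}u(t_j).
\]
Then $\eps\le\lambda^{-2C-d-2}$. Taking $t_j$ as the origin of time, we have $u=v+w$, where
\[
w(t)=e^{it\Lambda^\sigma}\Big(u(t_j)+i\int_0^te^{-is\Lambda^\sigma}\big(F+N(v+w)-N(v)\big)ds\Big).
\]
Each $(\lambda^{-1}\nabla)^lv$ is $O(\lambda^{-C-1})$ in $L^\infty$. As long as $\|w\|_{L^\infty}\le\lambda^{-C-1}$, the tame product estimate and Gronwall's lemma give, for every $r$,
\[
\|N(v+w)-N(v)\|_{r,\lambda}\le C_r\lambda^{-C-1}\|w\|_{r,\lambda},\qquad
\|w\|_{r,\lambda}\le C_r\lambda^Ca_j(r)+O(\lambda^{-\infty}).
\]
For $r=k$ this yields $\|w\|_{L^\infty}\lesssim\lambda^{d/2+C-k}$. By continuity, $w$ exists and these bounds hold on the whole interval, if $\lambda_0$ is large.

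The integral of $F$ cancels $1_{\Lambda\le2\lambda}u(t_j)$, up to the error in Proposition \ref{kick}. On the remaining frequencies, $\|\cdot\|_{r,2\lambda}=2^{-r}\|\cdot\|_{r,\lambda}$. Therefore
\[
\lambda_{j+1}^ra_{j+1}(r)\le(1+C_r\lambda_j^{-c})\,\lambda_j^ra_j(r)+C_r\lambda_j^{-1}.
\]
Take $\lambda_0$ large and then $\delta$ small. With $r=k$, this recursion propagates \eqref{small} to all $j$. It then shows that $\lambda_j^ra_j(r)$ is bounded for every $r$. So $\eps=O(\lambda_j^{-\infty})$ on the $j$-th interval. Hence all derivatives of $f$, and all Sobolev norms of $u$, tend to $0$ as $t\to t_\infty$. Extending both functions by zero gives a control and a smooth solution with $u(T)=0$.
\end{proof}

\subsection{Large data}
\begin{proof}[Proof of Theorem \ref{global}]
Take $k$ and $\delta$ from Theorem \ref{local} for the time $T/4$. By Theorems \ref{approx} and \ref{local}, both $u_0$ and $\bar u_1$ can be driven to $0$ in time $T/2$. The equation is invariant under $(u,f)(t)\mapsto(\bar u,\bar f)(T-t)$, so $0$ can be driven to $u_1$ on $[T/2,T]$. Joining the two controls ends the proof.
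\end{proof}

\begin{proof}[Proof of Corollary \ref{homog}]
We check $(\mathcal V)$ at a point $x$, which we may assume is not in $\omega$. In the homogeneous case, Killing fields span each tangent space, and their scalar products with the velocity of a geodesic are constant. So every geodesic is injective or is a simple closed curve. The backward recurrent vectors form a set of full measure which is invariant under isometries, and therefore they have full measure in $S_xM$. Both facts also hold when all geodesics are simple closed curves.

As in Lemma \ref{web}, some geodesic through $x$ then meets $\omega$ at a positive and at a negative time. If it is injective, it contains the required arc. If it is closed, remove from it a short arc contained in $\omega$.
\end{proof}

\section{Concluding remarks and open problems}\label{s6}
In the cases covered by Theorem \ref{global}, neither trapped geodesics, nor the size of the data, nor the shortness of the time prevents the exact control of smooth states. For even $\sigma$ we have not been able to dispense with $(\mathcal V)$. The collisions of Section \ref{s3} reach every point, but only with small waves, whereas the beams of Section \ref{s4} must go from $\omega$ to $\omega$ without crossing themselves.

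\smallskip
\noindent\textbf{Problem $\mathcal A$:} Does Theorem \ref{global} hold for even $\sigma$ without $(\mathcal V)$?
\smallskip

To remove a state of size $\eps^{n_*}$ we use waves of size $\eps$. The method therefore loses a fixed proportion of the derivatives of the data, and we have not tried to minimize this loss.

\smallskip
\noindent\textbf{Problem $\mathcal B$:} Without GCC, for which $k$ can all states in $H^k$ be reached with controls in $H^s$?

\end{document}
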